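# Sharp conditions for weak convergence in a second-order differential system with Hessian-driven damping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the long-time behaviour of $\ddot u+\alpha\dot u+\beta\nabla^2\Phi(u)\dot u+\nabla\Phi(u)+\nabla\Psi(u)=0$, with $\alpha,\beta>0$, in a real Hilbert space. We use its first-order form, in which $\Phi$ need only be convex and lower semicontinuous. Throughout, $\nabla\Psi$ is Lipschitz on bounded sets, and $\Phi+\Psi$ is convex with a nonempty set $S$ of minimizers. For smooth $\Phi$, Attouch, Maingé and Redont proved weak convergence of the trajectories under any one of three extra hypotheses. We replace each of them by a sharp condition.

First, a convex $\Phi$ whose gradient is Lipschitz on bounded sets gives convergence for all $\Psi,\alpha,\beta$ if and only if it has a *critical radius*. This property ranges from weak continuity of $\nabla\Phi$ to an asymptotic radial symmetry. Second, $S$ guarantees convergence for all potentials if and only if it is a singleton or its affine hull has finite codimension. Third, convergence holds if $\theta\Phi+\Psi$ is convex for some $\theta\in(0,1)$. It can fail for $\theta=1$: every infinite-dimensional Hilbert space carries $C^\infty$ potentials for which, whatever $\alpha,\beta>0$, an open dense set of data gives trajectories with no weak limit. The second and third criteria apply to nonsmooth $\Phi$, hence to unilateral constraints.

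**Key words:** Bregman distance; dissipative systems; Hessian-driven damping; nonsmooth potentials; unilateral constraints; weak convergence.

**AMS Subject Classification:** 34D05, 34G25, 47J35, 90C25.

## 1 Introduction

Let $\mathcal H$ be a real Hilbert space and let $\alpha,\beta>0$. Attouch, Maingé and Redont [3] introduced the system

$$\ddot u+\alpha\dot u+\beta\nabla^2\Phi(u)\dot u+\nabla\Phi(u)+\nabla\Psi(u)=0, \tag{1.1}$$

whose Hessian damping comes from the contact potential $\Phi$ and not from the driving potential $\Psi$. They rewrote it as a first-order system, in which $\Phi$ may be replaced by a nonsmooth function $\phi$:

$$\begin{cases}\dot u+\beta\partial\phi(u)+(\alpha-\frac1\beta)u+\frac1\beta y\ni0,\\ \dot y-\beta\nabla\Psi(u)+(\alpha-\frac1\beta)u+\frac1\beta y=0.\end{cases} \tag{1.2}$$

Let $\mathcal L$ be the class of differentiable functions $\mathcal H\to\mathbb R$ whose gradient is Lipschitz on bounded sets. We call the pair $(\phi,\Psi)$ *admissible* when

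**(H1)** $\phi:\mathcal H\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous;

**(H2)** $\Psi\in\mathcal L$;

**(H3)** $\Theta=\phi+\Psi$ is convex and $S=\operatorname{argmin}\Theta$ is nonempty.

The main convergence theorem of [3], Theorem 7.1, concerns $\phi=\Phi\in\mathcal L$. For admissible pairs it gives an $o(1/t)$ decay of the energy. It also gives weak convergence of $u(t)$ to a point of $S$ under one of three further hypotheses:

- (i1) $S$ is a singleton;
- (i2) $\nabla\Phi$ or $\nabla\Psi$ is weakly sequentially continuous;
- (i3) $\Psi$ is convex.

The abstract of [3] announces convergence without these hypotheses. We show that this stronger statement is false. We extend the theorem to nonsmooth $\phi$ and determine how far each hypothesis can be relaxed.

*Conditions on one potential* (Theorem 5.1). A convex $F\in\mathcal L$ gives weak convergence for all $\alpha,\beta$ and all admissible pairs with $\phi=F$ exactly when it has a critical radius $r_0\in[0,+\infty]$. This refers to sequences $x_n\rightharpoonup x$ with $|x_n-x|\to r$. For $r\le r_0$, the limit of $F(x_n)$ must depend only on $(x,r)$. For $r\ge r_0$, the weak limit of $\nabla F(x_n)$ must depend only on $x$. Hypothesis (i2) corresponds to $r_0=0$. The same criterion governs the pairs with $\Psi=-F$, where $\phi$ may be nonsmooth. If the convergence property holds for two values of $\alpha/\beta$, it holds for all values; one value does not suffice.

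*The convexity threshold* (Theorem 5.2). Hypothesis (i3) can be weakened to the convexity of $\theta\phi+\Psi$ for some $\theta\in(0,1)$. This covers the inelastic shock model $\phi=\delta_K$ of [3] whenever $\Psi$ is convex on $K$ and attains its minimum there. At $\theta=1$, in infinite dimension, weak convergence can fail for an open dense set of data.

*Conditions on the minimizers* (Theorem 5.3). A set $S$ forces weak convergence for all admissible pairs exactly when it is a singleton or $\operatorname{span}(S-S)$ has finite codimension. In the latter case the convergence is strong.

We do not characterize the individual nonsmooth functions $\phi$ that give convergence for every $\Psi$.

Weak convergence is classical when a single potential is present. For $\Phi=0$ it is due to Alvarez [1], and for $\Psi=0$ to Alvarez, Attouch, Bolte and Redont [2]. Attouch, Peypouquet and Redont [4] treat one nonsmooth potential with vanishing viscosity. In those cases $|u(t)-q|$ converges for each $q\in S$, and Opial's argument [13] applies. With two potentials one obtains only the convergence of a Bregman distance. Sufficient conditions for a Bregman monotone sequence to have a single weak cluster point appear in Bauschke, Borwein and Combettes [6], and our intermediate condition (O) is of that kind. Our main task is to prove that (O) is necessary and to find the potentials that satisfy it.

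The Lyapunov functions of Section 2 come from [3]. The limits along weakly null sequences in Section 3 imitate the types of Krivine and Maurey [12], and condition (R1) there is reminiscent of Kalton's property (M) for norms [11]. The small rotations through successive coordinate planes in Section 4 are an idea of Baillon [5] and Hundal [10]; see Bauschke and Tung [7, 8] for recent related examples. In all of these examples the weak limit exists and only strong convergence fails. Section 5 contains the main theorems.

We write $\Pi_X$ for the orthogonal projection onto a closed subspace $X$, and
$$D_f(q,v)=f(q)-f(v)-\langle\nabla f(v),q-v\rangle .$$

## 2 Dynamics with a nonsmooth damping potential

### 2.1 Global solutions and dissipative properties

A *solution* of (1.2) is a pair $(u,y)$ that is continuous on $[0,\infty)$, belongs to $H^1$ on compact subintervals of $(0,\infty)$, and satisfies (1.2) almost everywhere. Its component $u$ is a *trajectory*. With $z=(u-y)/\beta$, the system reads

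$$\dot u+\alpha u+\beta\xi=z,\qquad \dot z=-\eta,\qquad \xi\in\partial\phi(u),\quad \eta=\xi+\nabla\Psi(u). \tag{2.1}$$

If $g$ and $g+f$ are convex and $f$ is differentiable, then $\partial g+\nabla f\subset\partial(g+f)$, as one sees from directional derivatives. In particular $\eta\in\partial\Theta(u)$.

Statements involving $\dot u(t)$ refer to the times at which $u$ is differentiable and (2.1) holds. When $\phi\in\mathcal L$, these are all $t\ge0$. Put $h_\phi=\frac\alpha2|\cdot|^2+\beta\phi$ and, for $q\in\operatorname{dom}\phi$,

$$E=\tfrac12|\dot u|^2+\Theta(u)-\min\Theta,\qquad G_q=h_\phi(q)-h_\phi(u)-\langle z,q-u\rangle,\qquad m_q=\langle\eta,u-q\rangle .$$

**Theorem 2.1** *Let $(\phi,\Psi)$ be admissible. For every $(u(0),y(0))\in\overline{\operatorname{dom}\phi}\times\mathcal H$, system (1.2) has a unique solution. Moreover:*

**(r1)** *$u$, $y$, $\dot y$ and $z$ are bounded;*

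**(r2)** *$E$ is nonincreasing and integrable on $[1,\infty)$, $tE(t)\to0$, and all weak cluster points of $u(t)$ as $t\to\infty$ lie in $S$;*

**(r3)** *for $q\in S$, the function $m_q$ is nonnegative and integrable on $[1,\infty)$, and $G_q(t)$ converges.*

**Proof:** System (1.2) is a convex subdifferential flow in $\mathcal H^2$, perturbed by a map that is Lipschitz on bounded sets. For a globally Lipschitz perturbation, [9, Prop. 3.12] gives a unique global solution from each datum in the closure of the domain. Composing the perturbation with projections onto large balls, we obtain a unique maximal solution, which is unbounded if its lifetime is finite.

Since $\dot u$ and $\xi$ are locally square integrable, $\phi(u)$ is locally absolutely continuous for $t>0$, with derivative $\langle\xi,\dot u\rangle$ [9, Lemma 3.3]. Write $d_\tau u=u(\cdot+\tau)-u$. Monotonicity of $\partial\phi$ gives
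$$\tfrac12\tfrac d{dt}|d_\tau u|^2\le\langle d_\tau(z-\alpha u),d_\tau u\rangle .$$
Integrate over $[s,t]$, divide by $\tau^2$ and let $\tau\downarrow0$. As $\langle\dot z,\dot u\rangle=-\frac d{dt}\Theta(u)$, we get

$$E(t)+\alpha\int_s^t|\dot u|^2\le E(s). \tag{2.2}$$

So $u$ is bounded on bounded intervals. The same holds for $y$, by the second equation of (1.2). Hence the solution is global.

From (2.1) and the chain rule,

$$G_q=\tfrac\alpha2|u-q|^2+\beta\big[\phi(q)-\phi(u)-\langle\xi,q-u\rangle\big]+\langle\dot u,u-q\rangle\ \ge\ \tfrac\alpha4|u-q|^2-\tfrac1\alpha|\dot u|^2, \tag{2.3}$$

$$\dot G_q=|\dot u|^2-m_q,\qquad m_q\ge\Theta(u)-\Theta(q). \tag{2.4}$$

For $q\in S$, these relations and (2.2) yield

$$\frac\alpha4|u(t)-q|^2+\int_s^tm_q\le G_q(s)+\frac3\alpha E(s). \tag{2.5}$$

This proves (r3) and bounds $u$. Then $\dot y+y/\beta$ is bounded, which gives (r1). Finally, $E\le\frac12|\dot u|^2+m_q$ is integrable and nonincreasing, so $tE(t)\to0$. Weak lower semicontinuity of $\Theta$ completes (r2). •

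### 2.2 Convergence of Bregman distances

For $F\in\mathcal L$ we put
$$h_F=\tfrac\alpha2|\cdot|^2+\beta F,\qquad P=\nabla h_F,\qquad B=D_{h_F}.$$
We shall use the identity

$$B(0,v)-B(0,v')=B(v',v)+\langle P(v)-P(v'),v'\rangle . \tag{2.6}$$

**Definition 2.1** *An admissible pair is modelled on $F\in\mathcal L$ if both functions $\lambda\Theta\pm(\Psi+F)$ are convex for some $\lambda>0$.*

This holds if $\phi=F$, and also if $\Psi=-F$.

**Lemma 2.1** *If the pair is modelled on $F$, then $B(q,u(t))$ converges for every $q\in S$.*

**Proof:** Set $R=\Psi+F$ and $\Delta=\Theta(q)-\Theta(u)+m_q\in[0,m_q]$. The vectors $\lambda\eta\pm\nabla R(u)$ are subgradients of $\lambda\Theta\pm R$ at $u$, so $|D_R(q,u)|\le\lambda\Delta$. Since $\phi=\Theta+F-R$, the bracket in (2.3) equals $\Delta+D_F(q,u)-D_R(q,u)$. Therefore
$$|G_q-B(q,u)|\le\beta(1+\lambda)m_q+|\dot u|\,|u-q|.$$
By Theorem 2.1, $\int_t^{t+1}B(q,u(s))\,ds$ converges. The oscillation of $B(q,u)$ on $[t,t+1]$ tends to $0$, because $\dot u\to0$ and $B(q,\cdot)$ is Lipschitz on bounded sets. •

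**Remark 2.1** Weak sequential continuity of $\nabla\Psi$ remains sufficient for convergence when $\phi$ is nonsmooth. Let $x,x'$ be weak cluster points of $u$. Apply the lemma with $F=-\Psi$ and $q=x,x'$, and subtract. This gives $\alpha|x-x'|^2=\beta\langle\nabla\Psi(x)-\nabla\Psi(x'),x-x'\rangle$. The right side is nonpositive, since $\Psi=\min\Theta-\phi$ is concave on $S$.

## 3 Potentials with a critical radius

In this section $F\in\mathcal L$ is convex. Lemma 2.1 suggests the following condition, which depends only on $F$ and $\alpha/\beta$.

**(O)** If $x_n\rightharpoonup x$, $x'_n\rightharpoonup x'$, and $B(q,x_n)-B(q,x_n')\to0$ for both $q=x$ and $q=x'$, then $x=x'$.

**Definition 3.1** *A number $r_0\in[0,+\infty]$ is a critical radius of $F$ if, whenever $x_n\rightharpoonup x$, $x_n'\rightharpoonup x$, $|x_n-x|\to r$ and $|x_n'-x|\to r'$, we have:*

**(R1)** *$F(x_n)-F(x'_n)\to0$ if $r=r'\le r_0$;*

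**(R2)** *$\nabla F(x_n)-\nabla F(x_n')\rightharpoonup0$ if $r,r'\ge r_0$.*

**Remark 3.1** The radius $0$ is critical exactly when $\nabla F$ is weakly sequentially continuous. The radius $+\infty$ is critical for finite sums of radial functions with arbitrary centres. Examples are $|v|^4$ and the squared distance to a ball, whose gradients are not weakly sequentially continuous in infinite dimension.

Intermediate values also occur. Let $g\in C^2([0,\infty))$ be convex and nondecreasing, affine on $[1,\infty)$ but not on $[0,\infty)$. On $\ell^2$, the function $g(|v|^2)+\sum_k((v_k-1)^+)^2$ has critical radius $1$, and neither $0$ nor $+\infty$ is critical.

**Proposition 3.1** *If $F$ has a critical radius, then* (O) *holds for all $\alpha,\beta>0$. Conversely, if* (O) *holds for two different values of $\alpha/\beta$, then $F$ has a critical radius.*

**Proof:** The hypothesis of (O) implies $\langle P(x_n)-P(x_n'),x-x'\rangle\to0$. So in finite dimension (O) always holds, and $0$ is a critical radius. Assume $\dim\mathcal H=\infty$ and normalize $\beta=1$.

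Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. Let $\mathcal N$ be the space of weakly null sequences $w=(w_n)$, with $\|w\|=\lim_{\mathcal U}|w_n|$, modulo the elements of norm zero. It is an infinite-dimensional normed space, so its spheres are connected. Define
$$f(x,w)=\lim_{\mathcal U}F(x+w_n),\quad N(x,w)=\text{weak-}\lim_{\mathcal U}\nabla F(x+w_n),\quad d(x,w)=\lim_{\mathcal U}D_F(x,x+w_n).$$
These maps are Lipschitz on bounded sets. The Taylor remainder of $F$ is uniformly quadratic on bounded sets. Hence $(x,s)\mapsto f(x,sw)$ is convex and $C^1$, with $\nabla_xf=N$, with $\partial_sf(x,sw)=0$ at $s=0$, and

$$d(x,sw)=F(x)-f(x,sw)+s\,\partial_sf(x,sw). \tag{3.1}$$

By convexity, (3.1) is nondecreasing in $s\ge0$. Put
$$p(x,w)=\alpha x+N(x,w),\qquad \Lambda(x,w)=\tfrac\alpha2\|w\|^2+d(x,w),$$
$$\ell_{x,w}(q)=h_F(x)-\Lambda(x,w)+\langle p(x,w),q-x\rangle .$$
Then $\lim_{\mathcal U}B(q,x+w_n)=h_F(q)-\ell_{x,w}(q)$. Finitely many scalar limits along $\mathcal U$ are ordinary limits along a common subsequence. Passing to subsequences, we obtain these equivalent forms:

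- (O): if $\ell_{x,w}$ and $\ell_{x',w'}$ agree at both $x$ and $x'$, then $x=x'$;
- (R1): $f(x,w)=f(x,w')$ when $\|w\|=\|w'\|\le r_0$;
- (R2): $N(x,w)=N(x,w')$ when $\|w\|,\|w'\|\ge r_0$.

(Sufficiency) Suppose that $\ell_{x,w}$ and $\ell_{x',w'}$ agree at the distinct points $x,x'$, with $r:=\|w\|\le\|w'\|$. Then $\langle p(x,w)-p(x',w'),x-x'\rangle=0$. If $r\ge r_0$, we have $p(x',w')=p(x',w)$, and this contradicts the strong monotonicity of $p(\cdot,w)$.

If $r<r_0$, shrink $w'$ along its ray to $w''$ of norm $r'=\min(\|w'\|,r_0)$. This leaves $p(x',\cdot)$ unchanged and does not increase $\Lambda(x',\cdot)$. So $\ell_{x,w}-\ell_{x',w''}$ takes a common value $c\le0$ at $x$ and $x'$.

Fix a unit vector $\omega\in\mathcal N$ and consider the strictly convex function $(v,s)\mapsto\frac\alpha2(|v|^2+s^2)+f(v,s\omega)$. By (R1) and (3.1), its tangent affine functions at $(x,r)$ and $(x',r')$ have the forms $\ell_{x,w}(v)+\mu s$ and $\ell_{x',w''}(v)+\mu's$. Each is strictly larger than the other at its own point of contact, so
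$$(\mu'-\mu)r<c<(\mu'-\mu)r'.$$
Since $0\le r\le r'$, this forces $\mu'>\mu$ and then $c>0$, a contradiction.

(Necessity) We proceed in four steps.

(a) *Under* (O), *$\Lambda(x,w)=\Lambda(x,w')$ implies $N(x,w)=N(x,w')$.* Suppose not. Then $w'\ne0$, since otherwise $w=w'=0$. For each $v$, the map $s\mapsto\Lambda(v,sw')$ is an increasing homeomorphism of $[0,\infty)$. So the equation
$$\Lambda(v,s(v)w')=h_F(v)-\ell_{x,w}(v)$$
defines a continuous function $s(v)$ with $s(x)=1$. The equation says that $\ell_{v,s(v)w'}$ and $\ell_{x,w}$ agree at $v$.

The function $v\mapsto\langle p(v,s(v)w')-p(x,w),v-x\rangle$ takes both signs on a small sphere centred at $x$: look in the directions $\pm(p(x,w')-p(x,w))$. It therefore vanishes at some $v\ne x$. For this $v$ the two affine functions agree at $x$ as well, contrary to (O).

Let $\Lambda_1,\Lambda_2$ correspond to the two values $\alpha_1\neq\alpha_2$. For fixed $x$ we now have
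$$N(x,w)=\nu_1(\Lambda_1(x,w))=\nu_2(\Lambda_2(x,w))$$
for some maps $\nu_1,\nu_2$. They are continuous, as one sees by restricting $w$ to a ray.

(b) Let $\Omega\subset\mathcal H\times(0,\infty)$ be the open set of pairs $(x,r)$ such that $d(x,\cdot)$ is not constant on the sphere $\|w\|=r$. *For $(x,r)\in\Omega$, the map $N(x,\cdot)$ is constant on that sphere, and its value is locally independent of $r$.*

Indeed, $d(x,\cdot)$ maps the sphere onto a nondegenerate interval. Let $d_0$ be an interior point of this interval. Nearby spheres are connected, so the range of $w\mapsto(\|w\|^2/2,d(x,w))$ contains a neighbourhood of $(r^2/2,d_0)$. Since $\alpha_1\ne\alpha_2$, the range of $(\Lambda_1,\Lambda_2)$ contains an open rectangle about the corresponding point. On this rectangle $\nu_1(t_1)=\nu_2(t_2)$. Hence $\nu_1$ is constant near $\alpha_1r^2/2+d_0$. Both assertions follow, because $d_0$ is arbitrary and $\nu_1$ is continuous.

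(c) *$\Omega=\mathcal H\times(r_0,\infty)$ for some $r_0\in[0,+\infty]$.* Suppose that $U\times J\subset\Omega$, where $U$ is an open ball and $J$ an open interval. By (b), for $x,v\in U$ the difference $f(v,w)-f(x,w)$ does not depend on $w$ as long as $\|w\|\in J$. By (3.1), neither does $d(v,w)-d(x,w)$.

Thus, for $\|w\|=\|w'\|$, the continuous function $v\mapsto d(v,w)-d(v,w')$ is locally constant wherever it is nonzero. It is therefore constant on $\mathcal H$. This shows that $\Omega=\mathcal H\times I$ with $I$ open.

Let $r\in I$, and choose $w,w'$ of norm $r$ for which this constant is $c\ne0$. By (b), $N(v,w)=N(v,w')$ for all $v$. Hence
$$\lim_{\mathcal U}\big[D_F(0,v+w_n)-D_F(0,v+w_n')\big]=c+\langle N(v,w)-N(v,w'),v\rangle=c .$$
Take $t>0$ and $v_k\rightharpoonup0$ with $|v_k|=t$. Choose $n(k)\ge k$ so that, for $v=v_k$ and $n=n(k)$, the bracket is within $1/k$ of $c$, and $|v+w_n|$ and $|v+w_n'|$ are within $1/k$ of $\sqrt{r^2+t^2}$. The weakly null sequences $v_k+w_{n(k)}$ and $v_k+w'_{n(k)}$ show that $\sqrt{r^2+t^2}\in I$. So $I=(r_0,\infty)$.

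(d) Condition (R2) follows from (b), (c) and continuity. For $\|w\|=1$, (3.1) gives
$$\frac d{ds}\,\frac{f(x,sw)-F(x)}s=\frac{d(x,sw)}{s^2}.$$
The right side is independent of $w$ for $0<s\le r_0$, and the quotient on the left tends to $0$ as $s\downarrow0$. Integration gives (R1). •

## 4 Steering trajectories through nested convex sets

### 4.1 A tracking lemma

Let $g_j:\mathcal H\to[0,\infty)$, $j\ge1$, be convex functions with $1$-Lipschitz gradients and $g_j(0)=0$. Put $S_j=\{g_1=\dots=g_j=0\}$ and assume:

**(T1)** for each $j$, if $(v_n)$ is bounded and $(g_1+\dots+g_j)(v_n)\to0$, then $\operatorname{dist}(v_n,S_j)\to0$;

**(T2)** $\operatorname{dist}(v,S_{j+1})\le\delta_j(1+|v|)$ for $v\in S_j$, where $\sum\delta_j^2<\infty$.

Set $\varepsilon_j=\delta_j^2+2^{-j}$, a summable sequence.

**Lemma 4.1** *There are weights $c_j>0$ and increasing times $T_j\ge4^j$, with $T_j\sum_{i>j}c_i\le2^{-j}$, such that $W=\sum c_jg_j$ has the following property. Let $\alpha,\beta>0$, let $\Phi\in\mathcal L$ be convex, and consider the admissible pair $(\Phi,W-\Phi)$. For each bounded set of data $\zeta=(u(0),z(0))$, the solutions are uniformly bounded, and there is $C$ such that $u_j=u(T_j)$ and $z_j=z(T_j)$ satisfy*

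$$|\dot u(T_j)|+\operatorname{dist}(u_j,S_j)\le C2^{-j}, \tag{4.1}$$
$$|u_{j+1}-u_j|^2+|z_{j+1}-z_j|^2\le C\varepsilon_j, \tag{4.2}$$
$$\langle z_{j+1}-z_j,q-u_j\rangle\ge-C\varepsilon_j(1+|q|)^2\quad\text{for all }q\in S_j. \tag{4.3}$$

**Proof:** Take $c_1=1$. Given $c_1,\dots,c_j$, use (T1) to choose $T_j\ge4^j$, larger than the preceding times, such that
$$|v|\le j\ \text{ and }\ \sum_{i\le j}c_ig_i(v)\le j/T_j\quad\Longrightarrow\quad\operatorname{dist}(v,S_j)\le2^{-j}.$$
Then put $c_{j+1}=2^{-j-1}/T_j$.

By (2.2) and (2.5) with $q=0$ and $s=0$, there is a uniform $M$ with $|u|,|z|\le M$ and $\int_0^\infty E\le M$. Hence $E(t)\le M/t$. This proves (4.1) for $j\ge M$, and a larger $C$ covers the remaining indices.

For $q\in S_{j+1}$ we have $T_{j+1}W(q)\le2^{-j}|q|^2$. Since $\dot G_q\le|\dot u|^2+W(q)$,

$$G_q(T_{j+1})\le G_q(T_j)+C2^{-j}(1+|q|)^2. \tag{4.4}$$

Let $\bar q$ be the projection of $u_j$ onto $S_{j+1}$. By (4.1) and (T2), $|\bar q-u_j|^2\le C\varepsilon_j$, so $G_{\bar q}(T_j)\le C\varepsilon_j$. Then (4.4) and (2.3) give $|u_{j+1}-\bar q|^2\le C\varepsilon_j$ and $G_{\bar q}(T_{j+1})\ge-C\varepsilon_j$. As $z=\dot u+\nabla h_\Phi(u)$, (4.2) follows.

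For $q\in S_{j+1}$, the definition of $G_q$ now gives
$$\langle z_{j+1}-z_j,q-\bar q\rangle=[G_q(T_j)-G_q(T_{j+1})]-[G_{\bar q}(T_j)-G_{\bar q}(T_{j+1})]\ge-C\varepsilon_j(1+|q|)^2.$$
By (4.2), replacing $\bar q$ with $u_j$ costs at most $C\varepsilon_j$. By (4.2) and (T2), replacing a point $q\in S_j$ with its projection onto $S_{j+1}$ costs at most $C\varepsilon_j(1+|q|)$. This proves (4.3). •

### 4.2 Rotating cones

Let $(e_k)_{k\ge0}$ be orthonormal, with closed span $V$. Write $v^k=\langle v,e_k\rangle$ and
$$V_k=\operatorname{span}(e_0,\dots,e_k),\qquad K_k=\{v: v^0=\dots=v^{k-1}=0,\ v^k\ge0\},\qquad j_k=2^{k+1}-1.$$
Put $n_1=-e_0$. For $j=j_k+i$ with $1\le i\le2^{k+1}$, put
$$n_j=\sin\omega\;e_k-\cos\omega\;e_{k+1},\qquad\omega=-\tfrac\pi2+i\pi2^{-k-1}.$$
Let $\Sigma_j=\{v:\langle n_l,v\rangle\le0\text{ for }l\le j\}$. By induction, $\Sigma_{j_k}=K_k$, and $\Sigma_{j_k+i}$ consists of the $v\in K_k$ for which $(v^k,v^{k+1})$ lies in the sector of polar angles $[\omega,\pi/2]$.

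For $j_k\le j<j_{k+1}$, each point of $\Sigma_j$ is thus carried into $\Sigma_{j+1}$ by a rotation of angle at most $\delta_j=\pi2^{-k-1}$ in the plane of $e_k,e_{k+1}$. We have $\sum\delta_j^2<\infty$.

Choose $\psi\in C^\infty(\mathbb R)$ that vanishes on $(-\infty,0]$, with $0\le\psi''\le1$ and $\psi''>0$ exactly on $(0,1)$. The functions $g_j=\psi(\langle n_j,\cdot\rangle)$ give $S_j=\Sigma_j$. They satisfy (T2), and they satisfy (T1) by finite-dimensional compactness. Denote by $W_*$ the function provided by Lemma 4.1, and put $\tau_k=T_{j_k}$. The function $W_*$ is convex and $C^\infty$, its derivatives of each positive order are bounded, and $\operatorname{argmin}W_*=V^\perp$.

**Lemma 4.2** *Let $\alpha,\beta>0$ and let $\Phi\in\mathcal L$ be convex. For the pair $(\Phi,W_*-\Phi)$ we have $z(t)-z(0)\in V$. Uniformly on bounded sets of data,*
$$\dot u(\tau_k)\to0,\qquad\operatorname{dist}(u(\tau_k),K_k)\to0,\qquad\operatorname{dist}(z(\tau_k)-z(0),V_k)\to0 .$$
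*Moreover, $G_0(\tau_k)$ converges, uniformly on bounded sets of data, to a continuous function $\Gamma(\zeta)$.*

**Proof:** We have $\dot z=-\sum c_j\psi'(\langle n_j,u\rangle)n_j\in V$, with $0\le\psi'\le1$. The terms with $j\le j_k$ belong to $V_k$. The others contribute at most $2^{-j_k}$ to $z(\tau_k)-z(0)$. Together with (4.1), this proves the three limits.

Next,
$$G_0(T_{j+1})-G_0(T_j)=G_{u_j}(T_{j+1})+\langle z_{j+1}-z_j,u_j\rangle .$$
The first term is $O(\varepsilon_j)$ by (2.3), (4.1) and (4.2). So is the second: apply (4.3) with $q=0$, and then with $q$ equal to twice the projection of $u_j$ onto the cone $\Sigma_j$. Hence the convergence is uniform. Each $G_0(T_j)$ is continuous in $\zeta$, so $\Gamma$ is continuous. •

## 5 Convergence and nonconvergence

### 5.1 Conditions on one potential

**Proposition 5.1** *Fix $\alpha,\beta>0$ and a convex $F\in\mathcal L$.*

**(r1)** *If* (O) *holds, every trajectory of every admissible pair modelled on $F$ converges weakly to a point of $S$.*

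**(r2)** *If* (O) *fails, there is a convex $C^\infty$ function $\Theta$ with the following property. Both $(F,\Theta-F)$ and $(F+\Theta,-F)$ are admissible, and each has a nonempty open set of data whose trajectories have no weak limit.*

**Proof:** (r1) The trajectory is bounded and its weak cluster points lie in $S$. By Lemma 2.1 and (O), any two of them coincide.

(r2) Here $\dim\mathcal H=\infty$. Take sequences violating (O). After a translation and an extraction, we may assume
$$x_n\rightharpoonup0,\quad x_n'\rightharpoonup x'\ne0,\quad P(x_n)\rightharpoonup p,\quad P(x_n')\rightharpoonup p',\quad B(0,x_n)\to\gamma,\quad B(0,x_n')\to\gamma,$$
with $\langle p-p',x'\rangle=0$.

(a) *Choice of the cones.* Choose a unit vector $e_0\perp x'$ with $p-p'\in\mathbb Re_0$. Suppose that $e_0,\dots,e_{k-1}$, orthogonal to $x'$, have been chosen, and let $Y=V_{k-1}+\mathbb Rx'$.

For even $k$, take $v_k=x_n$, with $n\ge k$ so large that $|\Pi_{V_{k-1}}v_k|\le1/k$ and $|\Pi_Y(P(v_k)-p)|\le1/k$. Choose a unit vector $e_k\perp Y$ such that $\Pi_{Y^\perp}(P(v_k)-p)\in\mathbb Re_k$ and $\langle v_k,e_k\rangle\ge0$. For odd $k$, do the same with $x_n'$ and $p'$. Then $v_{2k}\rightharpoonup0$, $v_{2k+1}\rightharpoonup x'$, and

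$$B(0,v_k)\to\gamma,\qquad\operatorname{dist}(v_k,K_k)\to0,\qquad\operatorname{dist}(P(v_k)-p,V_k)\to0. \tag{5.1}$$

(b) *A comparison inequality.* For $v,v'$ in a bounded set there is $M$, independent of $k$, such that

$$\tfrac\alpha2|v-v'|^2\le|B(0,v)-B(0,v')|+M\big[\operatorname{dist}(P(v)-P(v'),V_k)+\operatorname{dist}(v,K_k)+\operatorname{dist}(v',K_k)\big]. \tag{5.2}$$

By symmetry we may assume $\langle P(v)-P(v'),e_k\rangle\ge0$. Then $\Pi_{V_k}(P(v)-P(v'))$ has a nonnegative scalar product with the projection of $v'$ onto $K_k$. So the last term of (2.6) is at least $-M$ times the bracket. Since $B(v',v)\ge\frac\alpha2|v-v'|^2$, (5.2) follows.

(c) *The trajectories.* Take $\Theta=W_*$ and $\phi=F+\kappa W_*$, with $\kappa=0$ or $1$. Let $\zeta$ range over an open ball containing all the data $\zeta_l=(v_l,P(v_l))$. As $W_*\ge0$ has a Lipschitz gradient, $|\nabla W_*|^2\le CW_*$. Thus (2.1), (2.3) and (2.4) give

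$$|z-P(u)|+|G_0-B(0,u)|+|\dot G_0|\le C\sqrt E. \tag{5.3}$$

Apply (5.2) to $u(\tau_k)$ and $v_k$. By (5.1), (5.3) and Lemma 4.2,
$$\tfrac\alpha2\limsup_k|u(\tau_k)-v_k|^2\le\Xi(\zeta):=|\Gamma(\zeta)-\gamma|+M\operatorname{dist}(z(0)-p,V).$$
The function $\Xi$ is continuous.

We claim that $\Xi(\zeta_l)\to0$. Each coordinate $v_l^k$ tends to $0$ as $l\to\infty$, so $W_*(v_l)\to0$. The initial velocity for $\zeta_l$ is $-\kappa\beta\nabla W_*(v_l)$, so the initial energy tends to $0$. By (5.3), $G_0(\tau_k)\to\gamma$ as $l\to\infty$, for each fixed $k$. The uniform convergence in Lemma 4.2 gives $\Gamma(\zeta_l)\to\gamma$, and the claim follows from (5.1).

The open set $\{\Xi<\alpha|x'|^2/8\}$ is therefore nonempty. For data in this set, a weak limit of $u(t)$ would lie at distance less than $|x'|/2$ from both $0$ and $x'$, which is impossible. •

We can now state the main result.

**Theorem 5.1** *For a convex $F\in\mathcal L$, the following assertions are equivalent:*

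**(a)** *$F$ has a critical radius;*

**(b)** *for all $\alpha,\beta>0$, every trajectory of every admissible pair modelled on $F$ converges weakly to a point of $S$;*

**(c)** *for two choices of $(\alpha,\beta)$ with different ratios $\alpha/\beta$, every trajectory of every admissible pair with $\phi=F$ converges weakly;*

**(d)** *assertion* (c) *holds with $\Psi=-F$ in place of $\phi=F$.*

**Proof:** Propositions 3.1 and 5.1(r1) show that (a) implies (b). Clearly (b) implies (c) and (d). By Proposition 5.1(r2), each of these implies (O) for two ratios. Proposition 3.1 then gives (a). •

**Remark 5.1** One ratio is not enough. Let $Q$ be an orthogonal projection with infinite-dimensional range and kernel. Put $\|v\|_*^2=|v|^2+|Qv|^2$ and $F=\|\cdot\|_*^2+\|\cdot\|_*^4-\frac12|\cdot|^2$.

For $\alpha=\beta=1$ we have $h_F=\|\cdot\|_*^2+\|\cdot\|_*^4$. Condition (O) depends only on $h_F$ and the weak topology, so it holds by Proposition 3.1 applied in $(\mathcal H,\|\cdot\|_*)$. But $F$ has no critical radius: (R1) fails at $x=0$ for every $r>0$, and $\nabla F$ is not weakly sequentially continuous.

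### 5.2 The convexity threshold

**Theorem 5.2**

**(r1)** *Let $(\phi,\Psi)$ be admissible, with $\theta\phi+\Psi$ convex for some $\theta\in(0,1)$. Then, for all $\alpha,\beta>0$, every trajectory converges weakly to a point of $S$.*

**(r2)** *If $\dim\mathcal H=\infty$, there is an admissible pair of $C^\infty$ functions, with bounded derivatives of each positive order, that has the following property. For all $\alpha,\beta>0$, the solutions of (1.1) have no weak limit for an open dense set of data $(u(0),\dot u(0))$.*

**Proof:** (r1) With $\lambda=1/(1-\theta)$, the functions $\lambda\Theta+\Psi=\Theta+\lambda(\theta\phi+\Psi)$ and $\lambda\Theta-\Psi=(\lambda-1)\Theta+\phi$ are convex. So the pair is modelled on $F=0$, and Theorem 5.1 applies.

(r2) Let $e,e_0,e_1,\dots$ be orthonormal. Let $Q$ be the orthogonal projection onto the closed span of $e$ and the $e_k$ with $k$ odd. Take
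$$\Phi(v)=F(v)=\sqrt{1+|Qv|^2},\qquad\Psi=W_*-\Phi .$$
Then
$$P(v)=\alpha v+\beta\frac{Qv}{\Phi(v)},\qquad B(0,v)=\frac\alpha2|v|^2+\beta\Big(1-\frac1{\Phi(v)}\Big).$$
The map $(u(0),\dot u(0))\mapsto\zeta$ is a homeomorphism, so we work with $\zeta$.

Put $p=\Pi_{V^\perp}z(0)$. The map $P$ preserves $V^\perp$ and is the gradient of a strongly convex function. So there is a unique $x\in V^\perp$ with $P(x)=p$, and it depends continuously on $\zeta$. Hence the set
$$\mathcal O=\{\zeta:\ \langle p,e\rangle\ne0,\ \Gamma(\zeta)>B(0,x)\}$$
is open.

*Data in $\mathcal O$ give no weak limit.* Suppose that $\langle p,e\rangle\ne0$ and that $u(t)$ converges weakly. We have $\Pi_{V^\perp}P(u(t))\to p$, and in particular
$$(\alpha+\beta/\Phi(u))\langle u,e\rangle\to\langle p,e\rangle\neq0 .$$
So $\Phi(u(t))$ converges, and then $\Pi_{V^\perp}u(t)$ converges strongly. It follows that $|Q\Pi_Vu(t)|$ converges. Since $B(0,u(t))$ converges, $|\Pi_Vu(t)|$ also has a limit $r$.

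Lemma 4.2 and the inequalities $|P(v)^i|\ge\alpha|v^i|$ show that $\Pi_Vu(\tau_k)-u^k(\tau_k)e_k\to0$. Thus $|Q\Pi_Vu(\tau_k)|$ tends to $0$ along even $k$ and to $r$ along odd $k$. Hence $r=0$ and $u(t)\to x$ strongly. This gives $\Gamma(\zeta)=B(0,x)$, so $\zeta\notin\mathcal O$.

*The set $\mathcal O$ is dense.* Take $\zeta$ with $\langle p,e\rangle\ne0$, and $\epsilon>0$. The data $\zeta_k=(u(0),z(0)+\epsilon e_{k+1})$ have the same $p$ and $x$. Let $v_k$ be the position at time $\tau_k$ of the solution starting from $\zeta_k$. By Lemma 4.2,
$$\langle P(v_k)-p,e_{k+1}\rangle\to\epsilon,\qquad\langle P(v_k)-p,x\rangle\to0,\qquad\Gamma(\zeta_k)-B(0,v_k)\to0 .$$
As $P$ is $(\alpha+\beta)$-Lipschitz, $\liminf|v_k-x|\ge\epsilon/(\alpha+\beta)$. Now (2.6) gives $\liminf\Gamma(\zeta_k)>B(0,x)$. So $\zeta_k\in\mathcal O$ for large $k$. •

### 5.3 Conditions on the set of minimizers

For gradient flows, strong convergence when $S$ has an interior point is classical [9]. For (1.2) the exact condition is the following; no closure is taken in it.

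**Theorem 5.3** *Fix $\alpha,\beta>0$ and a nonempty closed convex set $S$. The following assertions are equivalent:*

**(a)** *every trajectory of every admissible pair with $\operatorname{argmin}\Theta=S$ converges weakly;*

**(b)** *$S$ is a singleton, or $X=\operatorname{span}(S-S)$ has finite codimension in $\mathcal H$.*

*If $X$ has finite codimension, the convergence is strong.*

**Proof:** We may assume $0\in S$. Put $S'=\{s\in S:|s|\le2\}$ and $D=S'-S'$. The set $D$ is convex, symmetric and weakly compact, and $X=\bigcup_n nD$.

(b ⇒ a) Theorem 2.1 settles the case of a singleton. Suppose that $\mathcal H=X\oplus Y$ with $\dim Y<\infty$. By Baire's theorem, the sum of $D$ and the closed unit ball of $Y$ is a neighbourhood of $0$. So the projection onto $Y$ along $X$ is bounded, and $X$ is closed.

For $q,q'\in S$ we have $\langle\dot z,q-q'\rangle=m_q-m_{q'}$. Hence $\langle\dot z,v\rangle\in L^1(1,\infty)$ for every $v\in X$. A classical argument of Orlicz now shows that $\Pi_Xz(t)$ converges strongly. Otherwise $\Pi_Xz$ has increments $a_n$, over disjoint intervals, with $|a_n|\ge\epsilon>0$. Since $\sum|\langle a_n,v\rangle|<\infty$ for all $v\in X$, the uniform boundedness principle bounds all finite sums $\sum\pm a_n$. But suitable signs give $|\sum_{n\le N}\pm a_n|^2\ge N\epsilon^2$.

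Also $\Pi_{X^\perp}u(t)\to0$, because $\dim X^\perp<\infty$ and the weak cluster points lie in $S$. By monotonicity of $\partial\phi$,
$$\alpha|u(t)-u(s)|^2\le\langle z(t)-z(s)-\dot u(t)+\dot u(s),u(t)-u(s)\rangle .$$
Splitting along $X\oplus X^\perp$ and using Theorem 2.1, we see that the right side tends to $0$ as $s,t\to\infty$. So $u(t)$ converges strongly.

(a ⇒ b) Suppose that (b) fails. We may assume $\pm\rho e\in S$, where $|e|=1$ and $\rho>0$. Write $v^e=\langle v,e\rangle$.

*Step 1: the potentials.* For every finite-dimensional $Y$ and every $\epsilon>0$, there is a unit vector $v\perp Y$ with $|\langle v,s\rangle|\le\epsilon$ on $S'$. Otherwise the closed convex set $\Pi_{Y^\perp}D$ would have support function at least $\epsilon|\cdot|$ on $Y^\perp$. It would then contain a ball of $Y^\perp$, giving $X+Y=\mathcal H$.

For $\mu\in(0,1)$, to be fixed below, we can thus choose an orthonormal sequence $(e_k)$, orthogonal to $e$, such that

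$$|s^k|\le\mu4^{-k-1}\quad\text{for all }s\in S'. \tag{5.4}$$

Define
$$\chi(v)=\sum_{k\text{ odd}}\big((v^k-\mu)^+\big)^2,\qquad\Phi(v)=F(v)=\exp(v^e+\chi(v)).$$
The function $\Phi$ is convex and belongs to $\mathcal L$. On the unit ball, $P$ has a Lipschitz constant $L\geq\alpha$ that depends only on $\alpha,\beta$.

Using the cones of Section 4.2, put
$$A_j=\{a\in\Sigma_j\cap V:|a|\le1\},\qquad S_j=S+A_j,\qquad g_j=\tfrac12\operatorname{dist}^2(\cdot,S_j).$$
The sets $S_j$ are closed, convex and decreasing. Conditions (T1) and (T2) hold, with the same $\delta_j$ as in Section 4.2. Every sequence $a_j\in A_j$ is weakly null, so $\bigcap S_j=S$. Let $W$ and $T_j$ be given by Lemma 4.1, and take $\Psi=W-\Phi$. The pair is admissible and $\operatorname{argmin}\Theta=S$.

*Step 2: the trajectory.* Let $\sigma>0$ be small, depending only on $\alpha,\beta,\rho$, and fix $\mu=\frac\sigma4\sqrt{\alpha/L}$. Start at rest from $u(0)=\sigma e_n$. Below, the constants in $O(\cdot)$ depend only on $\alpha,\beta,\rho$. The constant $C$ may depend on the potentials, but not on $j,k,n$ or on the index $J$ introduced in Step 3.

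As $\sigma e_n\in S_{j_n}$, we have $E(0)\to0$ when $n\to\infty$. Take $n$ so large that $E(0)\le\sigma^4$. Then (2.2) and (2.5) give
$$|\dot u|=O(\sigma^2),\qquad|u|=O(\sigma),\qquad\int_0^\infty m_0=O(\sigma^2).$$
The inequalities $m_{\pm\rho e}\ge0$ give $\rho|\dot z^e|\le m_0$. So the function

$$z^e=\dot u^e+\alpha u^e+\beta\exp(u^e+\chi(u)) \tag{5.5}$$

has total variation $O(\sigma^2)$. Since $\chi(u)\le|u|^2$ and $u^e(0)=0$, it follows that $u^e=O(\sigma^2)$. For small $\sigma$ we therefore have $|u|\le1/4$ and $|u^e|\le\mu$ at all times.

*Step 3: the coordinates of large index persist.* Let $\Pi_k$ project onto $\overline{\operatorname{span}}\{e_i:i\ge k\}$. Put $\pi_kv=v^ee+\Pi_kv$ and $\Delta_j=P(u_{j+1})-P(u_j)$. By (4.1), $\Delta_j$ differs from $z_{j+1}-z_j$ by at most $C2^{-j}$.

Let $J$ be large, independently of $n$, and let $j\ge J$ with $j_k\le j<j_{k+1}$. By (4.1), $|u_j-s-a|\le C2^{-j}$ for some $s\in S$ and $a\in A_j$. Necessarily $s\in S'$, and $a=\Pi_ka$. By (5.4),
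$$|u_j^i|\le\mu\quad(i<k),\qquad|\Pi_ku_j-a|\le C\varepsilon_j,\qquad|a|\le\tfrac12 .$$
So $S_j$ contains $s+2a$, and it contains $s+a\pm\frac12a'$ for every unit vector $a'$ in the range of $\Pi_{k+2}$. Inserting these points in (4.3) gives

$$\langle\Delta_j,\Pi_ku_j\rangle\ge-C\varepsilon_j,\qquad|\Pi_{k+2}\Delta_j|\le C\varepsilon_j. \tag{5.6}$$

If $v^i\le\mu$ for all $i<k$, then $P(\pi_kv)=\pi_kP(v)$. This applies to both $u_j$ and $u_{j+1}$. Hence (2.6) and (5.6) yield
$$B(0,\pi_ku_{j+1})-B(0,\pi_ku_j)\ge\langle\Delta_j,\pi_ku_j\rangle\ge-|u_j|\,|\Delta_j^e|-C\varepsilon_j .$$
When $j+1=j_{k+1}$, replacing $\pi_ku_{j+1}$ with $\pi_{k+1}u_{j+1}$ costs at most $C|u_{j+1}^k|\le C\varepsilon_j$, by (4.1) and (5.4). Summing, we find that the numbers $\Lambda_j=B(0,\pi_ku_j)$, where $j_k\le j<j_{k+1}$, satisfy
$$\Lambda_j\ge\Lambda_J-O(\sigma^3)-C\sum_{i\ge J}\varepsilon_i .$$
For fixed $J$ we have $|u_J-\sigma e_n|\le T_J\sqrt{2E(0)}\to0$, so $\liminf_n\Lambda_J\ge\alpha\sigma^2/2$. Choose $\sigma$ small, then $J$ large, then $n$ large. We obtain $\Lambda_j\ge\alpha\sigma^2/4$ for all $j\ge J$, and therefore
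$$|\pi_ku_{j_k}|^2\ge\frac{\alpha\sigma^2}{2L}=8\mu^2\quad\text{for large }k.$$

*Step 4: oscillation.* Since $|P(v)^i|\ge\alpha|v^i|$, the second inequality of (5.6) gives
$$\alpha|\Pi_{k+1}u_{j_k}|\le|\Pi_{k+1}P(u_J)|+C\sum_{i\ge J}\varepsilon_i .$$
If $J$ was chosen large enough, then $|\Pi_{k+1}u_{j_k}|\le\mu$ for large $k$. Together with $|u^e|\le\mu$ and Step 3, this gives $|u_{j_k}^k|\ge2\mu$. Elements of $A_{j_k}$ have a nonnegative $k$-th coordinate, so $u^k_{j_k}\ge-\mu$ by (4.1) and (5.4). Hence $u_{j_k}^k\ge2\mu$, while $|u_{j_k}^i|\le\mu$ for all $i\ne k$.

Thus $\chi(u_{j_k})=0$ for large even $k$, and $\chi(u_{j_k})\ge\mu^2$ for large odd $k$. In (5.5), $z^e$ converges and $\dot u^e\to0$. If $u^e$ converged, then $\chi(u)$ would converge too. So $u(t)$ has no weak limit, and (a) fails. •
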